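# Free deconvolution of commuting matrices with unknown noise distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $d\ge2$ large commuting Hermitian matrices, each perturbed by its own independent rotationally invariant noise. The common eigenbasis and the noise spectra are unknown. We ask whether the limiting joint distribution of the observations determines the joint spectral distribution of the signal and the noise spectra, up to translation. Assume that no coordinate of the signal is constant. For $d\ge3$ the answer is yes, with no condition on the noise spectra, on tails or on dependence. For $d=2$ it is yes unless, on some interval, one coordinate is an analytic function of the other. Among compactly supported signals we find all the exceptions, which form three explicit families. For matrices of size $N$ with bounded norms, under an explicit nondegeneracy condition, we estimate every moment at rate $1/N$, which is optimal for the variance, and the distributions at rate $1/\log N$ in Wasserstein distance. In the same setting we prove an oracle inequality for polynomial denoising.

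## 1 Introduction

Deconvolution seeks the distribution of a signal seen through additive noise. Here the signal consists of $d\ge2$ Hermitian matrices of size $N$, and one observes

$$\mathbf Y_j=\mathbf X_j+\mathbf U_j\mathbf D_j\mathbf U_j^*,\qquad 1\le j\le d. \tag{1}$$

The $\mathbf D_j$ are real and diagonal, and the $\mathbf U_j$ are independent Haar unitary or orthogonal matrices. The $\mathbf X_j$ commute, so their joint eigenvalues are $N$ points of $\mathbb R^d$. The target is the distribution of these points. Noisy commuting families occur in common principal component analysis [Flury, 1984] and in source separation by joint diagonalization [Cardoso and Souloumiac, 1996].

For one matrix the problem is called free deconvolution. With a known noise spectrum it is treated in [Ryan and Debbah, 2007], [Arizmendi et al., 2020] and [Tarrago, 2020]. The denoisers of [Bun et al., 2016] also use the noise law. [Ying, 2025] allows an unknown noise level when the signal spectrum is sparse, and [Bun et al., 2018] study the eigenvectors of two noisy copies of one matrix. If the noise spectrum is entirely unknown, the spectrum of one matrix cannot suffice, since signal and noise may be exchanged.

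For random vectors, [Gassiat et al., 2022] discovered that a second component removes this obstruction. They identify the signal under arbitrary noise with two independent components. The signal must have lighter than Gaussian tails and satisfy a dependence condition on the complex zeros of its Laplace transform. Repeated measurements are a special case [Kotlarski, 1967; Capitao-Miniconi et al., 2024]. For scalar components, their model is (1) with $\mathbf U_j=I$ and i.i.d. diagonal entries. Their paper has an erratum [Gassiat et al., 2025], and we use none of its rates.

We show that once the noise is rotated, neither dependence nor light tails are needed in general. Three commuting matrices, none with a constant limiting spectrum, are always identifiable. For two matrices there are exceptions. We confine them to laws that charge an analytic curve, and we list them completely among compactly supported laws. The list plays the role of the exceptional cases of [Reiersøl, 1950] and [Schennach and Hu, 2013] in errors in variables regression.

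The mechanism is that the signal commutes and the noise does not. From [Gassiat et al., 2022] we take the strategy of comparing two candidate models through an identity between transforms, and then continuing that identity analytically. Our identity involves four resolvents. It says that a candidate with less noise in one coordinate must have more noise in every other, which is impossible with three coordinates.

Section 2 gives the identifiability results. Section 3 treats estimation and denoising for matrices with bounded norms, and Section 4 gives a lower bound. Section 5 lists what remains open. The main proofs are in the appendices.

## 2 Identifiability results

### 2.1 General theorem

When the spectral distributions converge, the matrices in (1) converge to the following model [Voiculescu, 1991].

**H1** In a tracial $W^*$-probability space with trace $\tau$, $y_j=x_j+e_j$ for $1\le j\le d$. All these operators are self-adjoint and may be unbounded. The $x_j$ are affiliated with a commutative subalgebra and have joint law $\mu$ on $\mathbb R^d$. Each $e_j$ has law $\nu_j$. The families $\{x_1,\dots,x_d\},\{e_1\},\dots,\{e_d\}$ are free.

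We treat the $x_j$ as ordinary random variables. Let $\mathbb P_{\mu,\nu}$ be the collection of traces of all products of resolvents $(z-y_j)^{-1}$, $z\notin\mathbb R$. We call $\mu$ *identifiable* if, for all $\nu$, $\tilde\mu$ and $\tilde\nu$, the equality $\mathbb P_{\mu,\nu}=\mathbb P_{\tilde\mu,\tilde\nu}$ implies that $\tilde\mu$ is $\mu$ translated by some vector $m$ and that each $\tilde\nu_j$ is $\nu_j$ translated by $-m_j$. The competing model need only satisfy H1.

**H2** No coordinate $x_j$ is constant.

**H3** ($d=2$) There is no open interval $I$ such that, for $(i,j)=(1,2)$ or $(2,1)$, the law of $x_j$ has a positive real-analytic density on $I$ and $x_i$ is almost surely a real-analytic function of $x_j$ on $\{x_j\in I\}$.

**Theorem 1.** *Assume H1 and H2. If $d\ge3$, then $\mu$ is identifiable. If $d=2$ and H3 holds, then $\mu$ is identifiable.*

The proof is in Appendix A.

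**Comments on the assumptions.** No moment of the signal or of the noise is required. For $d=2$, H2 is necessary: if $x_2$ is constant, then $x_1$ cannot be told from noise. H3 holds for every law with a density on $\mathbb R^2$, every discrete law, and every product of nondegenerate laws. In the classical model, a product law is indistinguishable from noise.

For bounded variables, part of the mechanism is visible in the identity

$$\operatorname{Var}(x_i)\operatorname{Var}(x_j)=\operatorname{Var}(y_i)\operatorname{Var}(y_j)-\tfrac12\,\tau\big(|y_iy_j-y_jy_i|^2\big),\qquad i\ne j. \tag{2}$$

It holds because the commutator is the orthogonal sum of $[x_i,e_j]$, $[e_i,x_j]$ and $[e_i,e_j]$. With three coordinates, (2) gives each signal variance in closed form.

### 2.2 The exceptional signals

Call $(\xi_1,\xi_2)$ an *exceptional pair* if it has one of the following forms.

**(a) Line.** $(\xi_1,\xi_2)=(\alpha Z,\beta Z)$, where $Z$ is standard semicircular and $\alpha\ne\beta$ are positive.

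**(b) Hyperbola.** $(\xi_1,\xi_2)=(\alpha Z,\beta/Z)$, where $Z$ has density

$$\frac{(\alpha z+\beta)\sqrt{(z-1/\ell)(\ell-z)}}{2\pi z^2}\quad\text{on }[1/\ell,\ell].$$

Here $\ell>1$, and $\alpha\ne\beta$ are any nonzero reals for which this is a probability density.

**(c) Cross.** $\xi_1\xi_2=0$. For some positive $p\ne q$ with $p+q\le1$, the law of $\xi_1$ has an atom of mass $1-p$ at zero and density $\sqrt{(x-l)(r-x)}/(2\pi x)$ on $[l,r]$, where $l,r=(\sqrt{1-q}\mp\sqrt p)^2$. The law of $\xi_2$ is obtained by exchanging $p$ and $q$.

**Theorem 2.** *Let $d=2$ and assume H1. Let $\mu$ have compact support and satisfy H2, and let $\tilde\mu$ be any law that is not a translate of $\mu$. The following are equivalent.*

1. *There exist $\nu,\tilde\nu$ with $\mathbb P_{\mu,\nu}=\mathbb P_{\tilde\mu,\tilde\nu}$.*
2. *For some exceptional pair and some nonzero reals $s_1,s_2$, the laws $\mu$ and $\tilde\mu$ are translates of those of $(s_1\xi_1,s_2\xi_2)$ and $(s_1\xi_2,s_2\xi_1)$.*

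The proof is in Appendix B. For $\alpha,\beta>0$, the law in (b) is a free generalized inverse Gaussian law, and the ambiguity corresponds to the free Matsumoto–Yor property of [Szpojankowski, 2017]. We give a direct proof that also covers the other signs and family (c).

### 2.3 Identification of structured submodels

The first example is errors in variables regression.

**Corollary 3.** *Assume H1 with $d=2$. Let $x_1$ and $x_2=f(x_1)$ be bounded and nonconstant. If $1,x_1,f(x_1),x_1f(x_1)$ are linearly independent, then $\mu$ is identifiable. If $f$ is affine, then $\mu$ is identifiable if and only if $x_1$ is not semicircular.*

*Proof.* Every exceptional law satisfies a linear relation among $1,x_1,x_2,x_1x_2$, and only family (a) lies on a line. Apply Theorem 2. ∎

The second example shows that the signal need not commute entirely.

**Corollary 4.** *Fix a connected graph on $\{1,\dots,d\}$ that contains an odd cycle. In H1, require $x_i$ and $x_j$ to commute only when $\{i,j\}$ is an edge. Under H2, the distribution of $y$ determines every $\nu_j$ up to translation.*

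*Proof.* By Lemma 9, adjacent vertices carry opposite signs in $\{-1,0,1\}$. All signs therefore vanish, and the first paragraph of Section A.3 applies to each edge. ∎

## 3 Upper bounds

We return to (1) and write $\operatorname{tr}=N^{-1}\operatorname{Tr}$. We fix the translation by centring, so that $\operatorname{tr}\mathbf X_j=\operatorname{tr}\mathbf D_j=0$. Now $\mu$ and $\nu_j$ are the empirical spectral distributions. Put

$$\Gamma(\mu)=\det\operatorname{Cov}(x_1,x_2,x_1x_2)\ \text{ if }d=2,\qquad \Gamma(\mu)=\min_j\operatorname{Var}(x_j)\ \text{ if }d\ge3.$$

Let $\Theta_N(S,\delta)$ be the set of centred parameters $(\mathbf X,\mathbf D)$ with commuting $\mathbf X_j$, all operator norms at most $S$, and $\Gamma(\mu)\ge\delta>0$.

### 3.1 Estimation procedure

For a word $w$ of length $|w|$ in $\{1,\dots,d\}$, write $w(\mathbf Y)$ for the corresponding product. Define

$$M_N(\mu',\nu')=\sum_wA^{-|w|}\,\big|\operatorname{tr}w(\mathbf Y)-\tau_{\mu',\nu'}(w(y))\big|,$$

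where $A$ is a sufficiently large constant depending only on $S$ and $d$. This contrast is continuous on the compact set of centred laws whose coordinates are bounded by $S$. Let $(\hat\mu,\hat\nu)$ be a measurable minimizer over that set. The procedure does not use $\delta$.

### 3.2 Rates of convergence

**Theorem 5.** *There is $C=C(S,\delta,d)$ such that, for $N\ge3$, all parameters in $\Theta_N(S,\delta)$ and every monomial $f$ of degree $k\ge1$,*

$$\mathbb E\Big|\int f\,d\hat\mu-\int f\,d\mu\Big|\le\frac{C^k}N,\qquad \mathbb E\,W_1(\hat\mu,\mu)\le\frac C{\log N}.$$

*The same bounds hold for each $\hat\nu_j$.*

### 3.3 Denoising

Let $\mathcal P_{k,L}$ be the set of real noncommutative polynomials of degree at most $k$ whose absolute coefficients sum to at most $L$. Write $\|\mathbf M\|_2^2=\operatorname{tr}\mathbf M^*\mathbf M$. Let $\hat P_j$ minimize

$$\|P(\mathbf Y)\|_2^2-2\operatorname{Re}\tau_{\hat\mu,\hat\nu}(x_jP(y))$$

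over $\mathcal P_{k,L}$.

**Theorem 6.** *Under the assumptions of Theorem 5, for all $k\ge1$ and $L>0$,*

$$\mathbb E\|\mathbf X_j-\hat P_j(\mathbf Y)\|_2^2\le\mathbb E\min_{P\in\mathcal P_{k,L}}\|\mathbf X_j-P(\mathbf Y)\|_2^2+\frac{LC^k}N .$$

The oracle on the right knows $\mathbf X_j$. With $k=\lfloor\sqrt{\log N}\rfloor$ and $L=N^{1/4}$, the remainder tends to zero and every fixed polynomial is eventually a competitor. Both theorems are proved in Appendix C.

## 4 Lower bounds

For the variance of the signal, ignorance of the noise spectra costs at most a constant factor.

**Theorem 7.** *Suppose that some centred law $\mu_0$ with compact support in $(-S,S)^d$ has $\Gamma(\mu_0)>\delta$. Then, for some $c>0$ and all large $N$,*

$$\inf_{\hat T}\ \sup_{\Theta_N(S,\delta)}\mathbb E|\hat T-\operatorname{tr}\mathbf X_1^2|\ge c/N .$$

*Proof.* Approximating $\mu_0$ gives diagonal signals $\mathbf X$ and $\mathbf X'=(1+\epsilon/N)\mathbf X$ in the class. Their values of $\operatorname{tr}\mathbf X_1^2$ differ by at least a constant times $\epsilon/N$.

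Let the $\mathbf G_j$ be independent traceless Gaussian Hermitian matrices, real in the orthogonal case, with density proportional to $\exp(-8N\operatorname{Tr}\mathbf G^2/S^2)$. The Kullback divergence between $\mathbf X+\mathbf G$ and $\mathbf X'+\mathbf G$ is at most $8d\epsilon^2$. The event $\max_j\|\mathbf G_j\|\le S$ has probability tending to one. Conditioning on it changes both laws by $o(1)$ in total variation and makes them mixtures of laws from the class. For small fixed $\epsilon$, Le Cam's two-point bound concludes. ∎

Both hypotheses use the same noise ensemble and the same eigenvectors, so the bound holds even when these are known.

## 5 Conclusion and future works

The identifiability problem is settled for $d\ge3$ under H2, and for compactly supported signals when $d=2$. We have not classified the unbounded laws on $\mathbb R^2$ that violate H3. Theorem 2 concerns limiting distributions and does not assert that two finite-dimensional experiments are indistinguishable. We do not prove that the Wasserstein rate is optimal, and we give no efficient algorithm for minimizing $M_N$. Rectangular matrices and multiplicative noise are natural next cases.

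## Appendix A. Proof of Theorem 1

### A.1 Subordination for two resolvents

Write $G_x(z)=\tau((z-x)^{-1})$. We use the following facts about free self-adjoint $x$ and $e$ [Bercovici and Voiculescu, 1993; Biane, 1998].

- There is a unique analytic $\omega:\mathbb C^+\to\mathbb C^+$ with $\omega(it)/(it)\to1$ as $t\to\infty$ and $G_{x+e}=G_x\circ\omega$.
- This function depends continuously on the two laws, for weak convergence.
- The laws of $x$ and $x+e$ determine that of $e$.

Set $\omega(\bar z)=\overline{\omega(z)}$. For $z\notin\mathbb R$, put $r=(z-x-e)^{-1}$, $\rho=(\omega(z)-x)^{-1}$ and $g=\tau(r)$. Primes denote the same quantities at $z'$.

**Lemma 8.** *Let $x$ be affiliated with a subalgebra $\mathcal N$ that is free from $e$, and let $a,b\in\mathcal N$. Then $\tau(ar)=\tau(a\rho)$. If $g\ne g'$, then*

$$\tau(arbr')-\frac{\tau(arr')\tau(brr')}{\tau(rr')}=\tau(a\rho b\rho')-\frac{\tau(a\rho\rho')\tau(b\rho\rho')}{\tau(\rho\rho')} .$$

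*Proof.* The denominators are nonzero by the resolvent identity. Truncating $x$ and $e$ at a high level changes each resolvent by a bounded operator whose support has small trace. By truncation and analytic continuation, we may take $x,e$ bounded and $|z|,|z'|$ large.

We use the expansion of [Haagerup, 1997] and [Lehner, 2001]. Let $\omega_e=G_e^{-1}(g)$. Additivity of the $R$-transform gives $z=\omega+\omega_e-1/g$. The elements $P=\rho/g-1$ and $Q=(\omega_e-e)^{-1}/g-1$ are centred and have small norm, and

$$z-x-e=g^{-1}(1+P)^{-1}(1-PQ)(1+Q)^{-1}.$$

Hence $r=\rho+\rho t\rho$ with $t=g^{-1}\sum_{k\ge0}Q(PQ)^k$.

Each term of $t$ is an alternating centred word that begins and ends with $Q$. Split $a$ and $b$ into their means and centred parts. Freeness and traciality then give $\tau(at)=0$ and $\tau(atbt')=\tau(a)\tau(b)\tau(tt')$. This proves the first claim, and also

$$\tau(arbr')=\tau(a\rho b\rho')+\tau(tt')\,\tau(a\rho\rho')\,\tau(b\rho\rho').$$

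Apply this formula to the pairs $(a,b)$, $(a,1)$, $(1,b)$ and $(1,1)$ to eliminate $\tau(tt')$. ∎

### A.2 The identification equation

Consider two commuting coordinates, say 1 and 2. Use $\omega,r,\rho,g$ for the first at $z$, and $\eta,s,\sigma,h$ for the corresponding objects of the second at $w$. Call a quantity *observable* if $\mathbb P_{\mu,\nu}$ determines it. By Lemma 8, $g$, $h$ and $H(z,w)=\tau(\rho\sigma)=\tau(rs)$ are observable. For $g\ne g'$ and $h\ne h'$, so is

$$J=\tau(rsr's')-\frac{\tau(rr's)\tau(rr's')}{\tau(rr')}-\frac{\tau(rss')\tau(r'ss')}{\tau(ss')}.$$

By Lemma 8, $J$ is unchanged when $(r,r')$ is replaced by $(\rho,\rho')$, and then $(s,s')$ by $(\sigma,\sigma')$. These four elements commute. Moreover $\rho\rho'=p(\rho-\rho')$ and $\sigma\sigma'=q(\sigma-\sigma')$, where $p=1/(\omega'-\omega)$ and $q=1/(\eta'-\eta)$. Thus $J=pqA-pB-qC$, with the observable coefficients

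$$A=\tau\big((\rho-\rho')(\sigma-\sigma')\big),\qquad B=\frac{\tau((\rho-\rho')\sigma)\,\tau((\rho-\rho')\sigma')}{g-g'},\qquad C=\frac{\tau(\rho(\sigma-\sigma'))\,\tau(\rho'(\sigma-\sigma'))}{h-h'}.$$

Assume from now on that $\mathbb P_{\mu,\nu}=\mathbb P_{\tilde\mu,\tilde\nu}$. Computing $AJ+BC$ in both models gives

$$(pA-C)(qA-B)=(\tilde pA-C)(\tilde qA-B). \tag{3}$$

**Lemma 9.** *Under H2, for all $z,w\in\mathbb C^+$,*

$$\operatorname{sgn}\operatorname{Im}\big(\omega(z)-\tilde\omega(z)\big)=-\operatorname{sgn}\operatorname{Im}\big(\eta(w)-\tilde\eta(w)\big).$$

*In particular, both signs are constant.*

*Proof.* Take $z'=\bar z$ and $w'=\bar w$. The weights

$$\pi_1=\frac{\rho-\bar\rho}{g-\bar g}=\frac{|\rho|^2}{\tau(|\rho|^2)},\qquad \pi_2=\frac{\sigma-\bar\sigma}{h-\bar h}$$

are strictly positive and have mean one. The quantities $L=\tau(\pi_1\pi_2)>0$, $\tau(\pi_2\rho)$ and $\tau(\pi_1\sigma)$ are observable. Let $V_1$ be the variance of $\rho$ under $\pi_2\,d\mu$, and $V_2$ that of $\sigma$ under $\pi_1\,d\mu$. Both are positive by H2, and

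$$V_1=L\frac{|\operatorname{Im}g|}{\operatorname{Im}\omega}-|\tau(\pi_2\rho)|^2,\qquad V_2=L\frac{|\operatorname{Im}h|}{\operatorname{Im}\eta}-|\tau(\pi_1\sigma)|^2. \tag{4}$$

Also $V_1=(pA-C)/(h-\bar h)$ and $V_2=(qA-B)/(g-\bar g)$. So (3) reads

$$V_1V_2=\tilde V_1\tilde V_2. \tag{5}$$

With the observables fixed, $V_1$ decreases strictly in $\operatorname{Im}\omega$ and $V_2$ decreases strictly in $\operatorname{Im}\eta$. The claim follows. ∎

**Lemma 10.** *Under H2, $\eta=\chi\circ\tilde\eta$ for a function $\chi$ meromorphic on $\mathbb C^+$. If $\tilde x_2$ is bounded, then so is $x_2$. The same statements hold with the models or the coordinates exchanged.*

*Proof.* Fix $z,w_0\in\mathbb C^+$, and take $z'=\bar z$ and $w'=\bar w_0$. Computed from $\tilde\mu$, the quantities $A,B,C,\tilde q$ are meromorphic functions of $\zeta=\tilde\eta(w)$ off the spectrum of $\tilde x_2$. At $w=w_0$, the numbers $A$, $pA-C$ and $q$ are nonzero. We may therefore solve (3) for $q$ as a meromorphic function of $\zeta$, and set $\chi=\eta'-1/q$.

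If $\tilde x_2$ is bounded, this formula is also meromorphic at infinity, and $\eta=\chi\circ\tilde\eta$ holds on both half-planes. Then $\chi(\zeta)\sim\zeta$, and $G_{x_2}=G_{\tilde x_2}\circ\chi^{-1}$ extends holomorphically to a full neighbourhood of infinity. So $x_2$ is bounded.

By (5), the second model also satisfies H2, which gives the symmetry. ∎

### A.3 End of the proof

Suppose that all the signs of Lemma 9 vanish. Then $\tilde\omega_j=\omega_j+m_j$ with real constants $m_j$. Repeated use of Lemma 8 gives

$$\tau\Big(\prod_j(z_j-y_j)^{-1}\Big)=\int\prod_j(\omega_j(z_j)-t_j)^{-1}\,d\mu(t).$$

So the multivariate Cauchy transforms of $\tilde\mu$ and of $\mu$ translated by $m$ agree on an open subset of each component of $(\mathbb C\setminus\mathbb R)^d$. These two measures are therefore equal, and the noise laws follow.

For $d\ge3$, three signs that are pairwise opposite must vanish. This proves the first assertion.

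Let $d=2$ and suppose that the signs are nonzero. We show that H3 fails. Exchanging coordinates if necessary, assume $\operatorname{Im}\eta<\operatorname{Im}\tilde\eta$. Let $\Omega$ be the component of $\{\zeta\in\mathbb C^+:\chi(\zeta)\in\mathbb C^+\}$ that contains $\tilde\eta(\mathbb C^+)$.

If $\Omega=\mathbb C^+$, then $\chi$ is a self-map of $\mathbb C^+$ with $\chi(\zeta)/\zeta\to1$ along $\tilde\eta(it)$. Its Nevanlinna representation gives $\operatorname{Im}\chi(\zeta)\ge\operatorname{Im}\zeta$, a contradiction. Hence $\Omega$ has boundary points in $\mathbb C^+$. At these points $\chi$ is real or infinite, and by the open mapping theorem none of them is isolated.

Choose one that is neither a pole nor a critical point of $\chi$. The local inverse $\psi$ of $\chi$ is defined on a disc centred on $\mathbb R$, takes values in $\mathbb C^+$, and maps the upper half-disc into $\Omega$. Let $I$ be the real diameter of the disc.

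Fix $z$. By real-analytic continuation on $\Omega$, the quantities $h$, $L$, $\tau(\pi_2\rho)$, $\tau(\pi_1\sigma)$ and $V_1V_2$ computed from $\mu$ at $\eta=t+i\epsilon$ equal those computed from $\tilde\mu$ at $\psi(\eta)$. As $\epsilon\downarrow0$, they converge locally uniformly to real-analytic functions of $t\in I$, with $\operatorname{Im}h<0$ and $L>0$. By Stieltjes inversion, $x_2$ has a positive analytic density on $I$. By (4), $V_2\to\infty$, and so $V_1\to0$.

The weight $\pi_2$ is a normalized Poisson kernel. By Fatou's theorem, for almost every $t\in I$,

$$\tau(\pi_2\rho)\to\mathbb E[\rho\mid x_2=t],\qquad V_1\to\operatorname{Var}(\rho\mid x_2=t).$$

Thus $\rho$ is almost surely an analytic function of $x_2$ on $\{x_2\in I\}$. On a smaller interval the same is true of $x_1=\omega-1/\rho$, and H3 fails. ∎

## Appendix B. Proof of Theorem 2

For a word $w$ in the letters 1 and 2, let $[w]$ be the free cumulant $\kappa(x_{w_1},\dots,x_{w_n})$. It is invariant under rotations of $w$. It is *mixed* if both letters occur and *pure* otherwise. Put $\kappa_{kl}=[1^k2^l]$.

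### B.1 Reduction to mixed cumulants

**Lemma 11.** *Assertion 1 of Theorem 2 holds if and only if $\tilde\mu$ has compact support and the same mixed cumulants as $\mu$.*

*Proof.* Bounded noise adds to the pure cumulants and leaves the mixed ones unchanged. For sufficiency, take for $\nu_j$ the $j$th marginal of $\tilde\mu$, and for $\tilde\nu_j$ that of $\mu$.

For necessity, $\tilde\mu$ has compact support by Lemma 10. Let $\Pi_1,\Pi_2$ be the two diagonal block projections of rank $n$ in $M_{2n}(\mathbb C)$. Set

$$\mathcal G(B)=(\mathrm{id}\otimes\tau)\Big(\big(B-\textstyle\sum_j\Pi_j\otimes y_j\big)^{-1}\Big),\qquad \mathcal R_\mu(C)=\sum_w[w]\,\Pi_{w_1}C\,\Pi_{w_2}\cdots C\,\Pi_{w_{|w|}}.$$

Pure words contribute only to the diagonal blocks of $\mathcal R_\mu$. For bounded noise and small $\|B^{-1}\|$, the matrix-valued $R$-transform relation [Mingo and Speicher, 2017, Chapter 9] therefore gives

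$$\Pi_1\big(B-\mathcal G(B)^{-1}\big)\Pi_2=\Pi_1\mathcal R_\mu(\mathcal G(B))\Pi_2. \tag{6}$$

On $\|B-iT\|<T/2$, the matrix $\mathcal G(B)$ has negative definite imaginary part and norm at most $2/T$. So (6) extends to the union of these balls over $T>T_0$, where $T_0$ does not depend on the noise. By truncation it holds there for all noises.

On these balls $\mathcal G$ is observable, by a Neumann series in the resolvents at $iT$. Its image has interior points, since $iT\mathcal G(iTB)\to B^{-1}$ near $B=I$. Hence $\Pi_1\mathcal R_\mu\Pi_2=\Pi_1\mathcal R_{\tilde\mu}\Pi_2$ near zero.

Rotate a mixed word so that it starts with 1 and ends with 2, and take $n\ge|w|$. Choose orthonormal vectors $f_i$ in the ranges of the $\Pi_{w_i}$. Evaluation at $C=\epsilon\sum_if_if_{i+1}^*$ extracts $[w]$. ∎

### B.2 Consequences of commutation

The formula for cumulants with a product as an entry [Nica and Speicher, 2006, Lecture 11] gives, for a trace,

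$$\kappa(a_na_1,a_2,\dots,a_{n-1})=\kappa(a_1,\dots,a_n)+\sum_{j=1}^{n-1}\kappa(a_1,\dots,a_j)\,\kappa(a_{j+1},\dots,a_n). \tag{7}$$

Centre the signal. Since $x_1x_2=x_2x_1$, for every word $u$,

$$[2u1]-[1u2]=\sum_{u=vv'}\big([1v][v'2]-[2v][v'1]\big), \tag{8}$$

where $v$ and $v'$ are nonempty. For $u=1^{k-1}2$ with $k\ge2$, this is

$$\sum_{j=2}^k\kappa_{j0}\kappa_{k-j,2}=[21^{k-1}21]-\kappa_{k2}+\sum_{j=1}^{k-1}\kappa_{j1}\kappa_{k-j,1}. \tag{9}$$

Write $a=\kappa_{20}$, $b=\kappa_{02}$ and $c=\kappa_{11}$. By (9) and its mirror image, the mixed cumulants together with $a,b>0$ determine $\mu$.

The words $u=12$, $112$ and $122$ give

$$\begin{aligned}
D&:=[1212]-[1122]=ab-c^2,\\
D_1&:=[11212]-[11122]=a\kappa_{12}+b\kappa_{30}-2c\kappa_{21},\\
D_2&:=[12122]-[11222]=a\kappa_{03}+b\kappa_{21}-2c\kappa_{12}.
\end{aligned}$$

Likewise, (8) expresses each quantity in the following table through mixed cumulants alone.

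| Row | Word $u$ | Quantity |
|---|---|---|
| 1 | $1121$ | $aD+\kappa_{30}\kappa_{12}$ |
| 2 | $2212$ | $bD+\kappa_{03}\kappa_{21}$ |
| 3 | $1122$ minus $1212$ | $\kappa_{30}\kappa_{03}$ |
| 4 | $1112$ | $a\kappa_{22}+\kappa_{30}\kappa_{12}+b\kappa_{40}$ |
| 5 | $11121$ | $aD_1+\kappa_{30}(\kappa_{22}+D)+\kappa_{40}\kappa_{12}$ |
| 6 | $11122$ minus $11212$ | $\kappa_{40}\kappa_{03}-aD_2$ |

Fix the mixed cumulants of $\mu$, including $D$, $D_1$ and $D_2$. These nine relations form a polynomial system $\mathcal F_\mu(\mathbf p)=0$ in $\mathbf p=(a,b,\kappa_{30},\kappa_{03},\kappa_{40})$.

**Lemma 12.** *Let $D>0$. Suppose that the system has a second solution with $\tilde a\ge0$, or that its Jacobian at the true solution is not injective. After multiplying the coordinates by nonzero constants, there is $\theta\ne0$ such that*

$$\theta x_1x_2+(b-c)x_1+(a-c)x_2\quad\text{is constant.} \tag{10}$$

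*In the first case $(\tilde a,\tilde b)=(b,a)$. If the second solution comes from a centred law with the same mixed cumulants, that law satisfies (10) with the same $\theta$ and with $a,b$ exchanged.*

*Proof.* In the first case, the two solutions form one solution in the algebra $\mathbb A=\mathbb R\times\mathbb R$. In the second, a kernel vector gives a solution in $\mathbb A=\mathbb R[\epsilon]/(\epsilon^2)$. Call the multiples of the unit of $\mathbb A$ scalars. The solution is not scalar. If $a$ were scalar, the equations for $D,D_1,D_2$ and row 4 would make all five unknowns scalar. So $(1,a)$ is a basis of $\mathbb A$.

Rescale so that $ab=1$ and $s=a+b$ is scalar. In the first case this is achieved by $a\tilde a=1$, which gives $(\tilde a,\tilde b)=(b,a)$. In the second it is achieved by taking unit variances. Then $b\equiv-a$ modulo scalars.

The equations for $D_1$ and $D_2$ give $\kappa_{30}=\kappa_{12}+\theta a$ and $\kappa_{03}=\kappa_{21}+\theta'b$, with scalars $\theta,\theta'$. The coefficients of $a$ in rows 1 to 3 must vanish, so

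$$\theta\kappa_{12}=\theta'\kappa_{21}=-D,\qquad\theta\kappa_{21}=\theta'\kappa_{12}.$$

Hence $\kappa_{21}^2=\kappa_{12}^2\ne0$. After changing the sign of $x_2$ if necessary, $\kappa_{21}=\kappa_{12}=\gamma$ and $\theta'=\theta=-D/\gamma$. It follows that $D_1=D_2=\theta+\gamma(s-2c)$.

Row 4 gives $\kappa_{40}=\kappa_{22}-D+\vartheta a$ with $\vartheta$ scalar. Rows 5 and 6 give

$$D_1+\theta(\kappa_{22}+D)+\gamma\vartheta=0,\qquad\gamma\vartheta-\theta(\kappa_{22}-D)-D_1=0.$$

Subtracting yields $\theta(\kappa_{22}+1)+\gamma(s-2c)=0$.

Return to the real values of $a$ and $b$ for either law. The covariance matrix of $(x_1,x_2,x_1x_2)$ is

$$\begin{pmatrix}a&c&\gamma\\c&b&\gamma\\\gamma&\gamma&\kappa_{22}+1\end{pmatrix},$$

and it annihilates $(b-c,\,a-c,\,\theta)^\top$. ∎

### B.3 Every exceptional pair is ambiguous

By Lemma 11, it suffices to show that exchanging $\xi_1$ and $\xi_2$ preserves the mixed cumulants. In case (a), only the covariance is nonzero, so this is clear.

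In cases (b) and (c), $\xi_1\xi_2=K$ is constant. Let $m_j=\mathbb E\xi_j$ and $\lambda=m_1-m_2$. With the cumulants of $(\xi_1,\xi_2)$, put

$$R(t)=\sum_{k\ge1}\kappa_{k0}t^{k-1},\qquad F_l(t)=\sum_{k\ge0}\kappa_{kl}t^k .$$

Applying (7) to the words $21^k$ and $221^k$ gives

$$(1+tR)F_1=m_2+Kt,\qquad(1+tR)F_2+m_2F_1=b+m_2^2. \tag{11}$$

We first check that $G=G_{\xi_1}$ satisfies

$$z^2G^2-n(z)G+z+m_2=0,\qquad n(z)=z^2+(1-\lambda)z-K. \tag{12}$$

With $t=G(z)$, this is equivalent to

$$(1+tR)\big((1-t)R-\lambda\big)=m_2+Kt. \tag{13}$$

In case (c), $m_1=p(1-q)$, $m_2=q(1-p)$, and $2zG=z+1-p+q-\sqrt{(z-l)(z-r)}$. Substitution gives (12).

In case (b), let $[l,r]$ be the support of $\xi_1$, and let $\Sigma=(z+\beta)\sqrt{(z-l)(z-r)}$, with $\Sigma\sim z^2$ at infinity. The function $n_0=\Sigma+2z^2G$ has no jump across $[l,r]$. It is therefore a monic quadratic, and $n_0(0)=-\alpha\beta=-K$. Next, $z^2G^2-n_0G=(\Sigma^2-n_0^2)/(4z^2)$ is a polynomial asymptotic to $-z$. Its value at zero is $KG(0)=-m_2$. So (13) holds with some constant in place of $\lambda$, and setting $t=0$ identifies that constant.

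The same argument applies to $\xi_2$, because both families are closed under exchange. One checks that $R-\lambda/(1-t)$ solves the exchanged version of (13), whose power series solution is unique. Comparing (13) with (11) also gives $F_1=(1-t)R-\lambda$. Thus, for $k\ge1$,

$$\kappa_{k0}-\kappa_{0k}=\lambda,\qquad\kappa_{k1}=\kappa_{k+1,0}-\kappa_{k0}. \tag{14}$$

The two marginals differ, so $\lambda\ne0$. In particular their variances differ, and the exchanged law is not a translate of the original one.

Define linear forms on polynomials by $\Lambda_1(t^{k-1})=\kappa_{k0}$ and $\Lambda_2(t^{k-1})=\kappa_{0k}$. By (14), they agree on multiples of $t-1$. For a word $w$ of length $k$ with $j$ cyclic occurrences of $21$, put

$$P_w(t)=t^{k-1-j}(t-1)^j.$$

We claim that $[w]=\Lambda_i(P_w)$ whenever $w$ contains the letter $i$. This holds for pure words by definition, and for the words $21^k$ by (14).

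We proceed by induction on the length. Rotate a mixed word of length $k\ge3$ so that it begins with 2 and ends with 1. Let $\epsilon_i$ be the indicator of $w_iw_{i+1}=21$. The prefix of length $j$ has polynomial $\prod_{i<j}(t-\epsilon_i)$. The remaining suffix has polynomial $\prod_{j<i<k}(t'-\epsilon_i)$. The left side of (7) vanishes, and the sum on the right telescopes:

$$[w]=-(\Lambda_2\otimes\Lambda_1)\Big(\frac{P_w(t)-P_w(t')}{t-t'}\Big).$$

The right side is linear in $P_w$. The words $21^k$, $k\ge2$, show that it agrees with $\Lambda_1$ on all multiples of $t(t-1)$. Since $P_w$ is such a multiple, the claim follows.

Exchanging the two letters does not change $P_w$, so it preserves every mixed cumulant.

### B.4 There are no other exceptions

Let $\mu\ne\tilde\mu$ be centred, compactly supported laws with the same mixed cumulants. Since $\tilde a\tilde b=ab$, Section B.2 shows that $\tilde a\ne a$.

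If $D=0$, then $x_2=(c/a)x_1$ with $c\ne0$. So $\kappa_{k-1,2}=(c/a)\kappa_{k1}$ for $k\ge2$, and the same holds with $\tilde a$. These cumulants must vanish. Both laws are then semicircular on a line, which is case (a).

If $D>0$, apply Lemma 12 and set

$$\xi_1=x_1/\theta+(a-c)/\theta^2,\qquad\xi_2=x_2/\theta+(b-c)/\theta^2.$$

Do the same for the second law. From now on all cumulants refer to these new variables. We have $m_1=a-c$, $m_2=b-c$ and $\xi_1\xi_2=K=c+m_1m_2$. For the second law, $a,b$ are exchanged and so are $m_1,m_2$. Since $\lambda=a-b\ne0$, we may assume $m_2\ne0$.

The second identity in (11) can be written

$$(F_2-b)+t(R-m_1)F_2+tm_1F_2+m_2(F_1-m_2)=0.$$

The series $F_2-b$ and $F_1-m_2$ are the same for both laws. By (9), so is $(R-m_1)F_2$. Subtract the identities for the two laws and use $m_1b-m_2a=c\lambda$. This gives $F_1-m_2=t(F_2-m_2)$. Eliminating $F_2$ from (11) yields

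$$m_2\big(F_1-(1-t)R+\lambda\big)=0.$$

So (13) holds, and hence (12).

The function $\Sigma=n-2z^2G$ is holomorphic off the support of $\xi_1$. Its square is the monic quartic $n^2-4z^2(z+m_2)$, whose roots of odd order must therefore be real. Away from zero, $\xi_1$ has density $\operatorname{Im}\Sigma(x+i0)/(2\pi x^2)$.

With no root of odd order, $\xi_1$ would be constant. With four such roots, the density would have opposite signs on two intervals. Therefore $\Sigma=(z+\beta)\sqrt{(z-l)(z-r)}$ with $\beta$ real and $l<r$.

*Case $K\ne0$.* Since $\xi_2$ is bounded, $\xi_1$ stays away from zero. Put $\alpha=\operatorname{sgn}(l)\sqrt{lr}$. Then $Z=\xi_1/\alpha$ has the density in (b), and $\Sigma(0)=-K$ gives $K=\alpha\beta$. Also $\alpha\ne\beta$, because $a\ne b$. This is case (b).

*Case $K=0$.* Now $\beta=0$ and $(z-l)(z-r)=(z+1-\lambda)^2-4(z+m_2)$. Positivity of the density forces $l\ge0$. So $m_1>0$, and the same argument applies to $\xi_2$, with $-\lambda$ in place of $\lambda$ and the same product $lr$. The two absolutely continuous parts have masses

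$$p=\tfrac12\big(1+\lambda-\sqrt{lr}\big),\qquad q=\tfrac12\big(1-\lambda-\sqrt{lr}\big).$$

Thus $l+r=2(1+p-q)$ and $\sqrt{lr}=1-p-q$. This is case (c).

By Section B.3, $(\xi_2,\xi_1)$ has the same mixed cumulants as the second law. It also has the same means and variances, so the two laws are equal by (9). ∎

## Appendix C. Proofs of Theorems 5 and 6

Put $\mathbf E_j=\mathbf U_j\mathbf D_j\mathbf U_j^*$. Constants $C$ may change from line to line.

**Lemma 13.** *There is $C=C(S,d)$ such that, for every word $w$ of length $k$ in the $2d$ signal and noise variables,*

$$\mathbb E\,|\operatorname{tr}w(\mathbf X,\mathbf E)-\tau_{\mu,\nu}(w(x,e))|\le C^k/N.$$

*Proof.* Scale so that $S=1$. The law of $\mathbf E_j$ is unchanged if $\mathbf U_j$ is Haar on $SU(N)$ or $SO(N)$. These groups satisfy a Poincaré inequality with constant $C/N$ [Anderson et al., 2010, Section 4.4]. Hence $\operatorname{Var}(\operatorname{tr}w)\le Ck^2/N^2$.

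Let $b_k$ be the largest bias over words of length $k$. Words in the signal alone, and powers of one noise matrix, have no bias. Any other word can be rotated into $B_1A_1\cdots B_mA_m$, where the $B_i$ are positive powers of one $\mathbf E_j$ and the $A_i$ are nonempty words in the other letters.

We derive the usual Schwinger–Dyson equation. Let $K$ have entry $1$ at $(u,v)$, entry $-1$ at $(v,u)$ and zeros elsewhere. Differentiate the invariance of $\mathbb E\,w$ under $\mathbf U_j\mapsto e^{tK}\mathbf U_j$, take entry $(u,v)$, and sum over $u\ne v$. Since this sum turns $M_1KM_2$ into $\operatorname{Tr}M_1\operatorname{Tr}M_2-\operatorname{Tr}(M_1M_2^\top)$, we obtain

$$\sum_{i=1}^m\mathbb E\big[\operatorname{tr}(B_1\cdots A_{i-1})\operatorname{tr}(B_i\cdots A_m)-\operatorname{tr}(B_1\cdots B_i)\operatorname{tr}(A_i\cdots A_m)\big]=O(k/N).$$

The free variables satisfy the same equation exactly. To see this, repeat each eigenvalue many times and use asymptotic freeness. The first term is $\mathbb E\operatorname{tr}w$, and the others correspond to distinct cuts of $w$ into two shorter words. Hence $b_k\le2\sum_{i<k}b_i+Ck^3/N$, which gives $b_k\le C^k/N$. ∎

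**Lemma 14.** *Consider two centred models with all variables bounded by $S$, and assume $\Gamma(\mu)\ge\delta$. If the traces of all words $w(y)$ differ by at most $A^{|w|}\Delta$, then those of all words $w(x,e)$ differ by at most $C^{|w|}\Delta$.*

*Proof.* We may assume that $\Delta$ is small, since the claim is otherwise trivial. The moment–cumulant formulas of order $k$ have at most $4^k$ terms, with coefficients bounded by $4^k$. So the order-$k$ cumulants of $y$ differ by at most $C^k\Delta$. These include the mixed cumulants of $x$.

We next show that the signal variances differ by at most $C\Delta$. For $d\ge3$ this follows from (2). For $d=2$, the condition $\Gamma(\mu)>0$ implies $D>0$ and excludes (10). By Lemma 12, $\mathcal F_\mu$ has a unique zero $\mathbf p(\mu)$ with $a\ge0$, and its Jacobian there is injective. Our class of laws is compact, so

$$|\mathbf p-\mathbf p(\mu)|\le C\,|\mathcal F_\mu(\mathbf p)|$$

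uniformly in $\mu$ and in bounded $\mathbf p$ with $a\ge0$. Since $\mathcal F_{\tilde\mu}(\mathbf p(\tilde\mu))=0$, we have $|\mathcal F_\mu(\mathbf p(\tilde\mu))|\le C\Delta$, which gives the bound on the variances.

Now use (9) for a pair of coordinates. It expresses $\sum_{k\ge2}\kappa_{k0}t^{k-1}$ as a series built from mixed cumulants, divided by $b+\sum_{k\ge1}\kappa_{k2}t^k$. On a small fixed disc the denominators are bounded away from zero, and both the numerators and the denominators differ by at most $C\Delta$. By Cauchy's estimates, the pure cumulants of order $k$ differ by at most $C^k\Delta$. The noise cumulants follow by subtraction. Freeness and the moment–cumulant formula finish the proof. ∎

Set $\Delta=2M_N(\mu,\nu)$. By Lemma 13, $\mathbb E\Delta\le C/N$ when $A$ is large enough. Since $M_N(\hat\mu,\hat\nu)\le M_N(\mu,\nu)$, Lemma 14 applies to the true and fitted models. This proves the moment bounds of Theorem 5.

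By Jackson's theorem, a 1-Lipschitz function on $[-S,S]^d$ that vanishes at zero is within $C/k$ of a polynomial of degree $k$ whose absolute coefficients sum to at most $C^k$. So

$$\mathbb E\,W_1(\hat\mu,\mu)\le C/k+C^k/N,$$

and likewise for each $\hat\nu_j$. This passage from moments to $W_1$ is standard; see [Kong and Valiant, 2017]. Taking $k$ to be a small multiple of $\log N$ proves Theorem 5.

For Theorem 6, add $\|\mathbf X_j\|_2^2$ to the criterion defining $\hat P_j$. Uniformly over $\mathcal P_{k,L}$, the result differs from the true loss by at most

$$L\sum_{|w|\le k}\big|\operatorname{tr}(\mathbf X_jw(\mathbf Y))-\tau_{\hat\mu,\hat\nu}(x_jw(y))\big|\cdot2 .$$

By Lemmas 13 and 14, this has expectation at most $LC^k/N$. The excess loss of $\hat P_j$ is at most twice the uniform error. ∎

## References

Anderson, G., Guionnet, A., and Zeitouni, O. (2010). *An Introduction to Random Matrices*. Cambridge University Press.

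Arizmendi, O., Tarrago, P., and Vargas, C. (2020). Subordination methods for free deconvolution. *Ann. Inst. H. Poincaré Probab. Statist.*, 56.

Bercovici, H. and Voiculescu, D. (1993). Free convolution of measures with unbounded support. *Indiana Univ. Math. J.*, 42.

Biane, P. (1998). Processes with free increments. *Math. Z.*, 227.

Bun, J., Allez, R., Bouchaud, J.-P., and Potters, M. (2016). Rotational invariant estimator for general noisy matrices. *IEEE Trans. Inform. Theory*, 62.

Bun, J., Bouchaud, J.-P., and Potters, M. (2018). Overlaps between eigenvectors of correlated random matrices. *Phys. Rev. E*, 98.

Capitao-Miniconi, J., Gassiat, É., and Lehéricy, L. (2024). Deconvolution of repeated measurements corrupted by unknown noise. arXiv:2409.02014.

Cardoso, J.-F. and Souloumiac, A. (1996). Jacobi angles for simultaneous diagonalization. *SIAM J. Matrix Anal. Appl.*, 17.

Flury, B. (1984). Common principal components in $k$ groups. *J. Amer. Statist. Assoc.*, 79.

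Gassiat, É., Le Corff, S., and Lehéricy, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. *Ann. Statist.*, 50. arXiv:2006.14226.

Gassiat, É., Le Corff, S., and Lehéricy, L. (2025). Erratum to the preceding paper. hal-04928354.

Haagerup, U. (1997). On Voiculescu's $R$- and $S$-transforms for free non-commuting random variables. *Fields Inst. Commun.*, 12.

Kong, W. and Valiant, G. (2017). Spectrum estimation from samples. *Ann. Statist.*, 45.

Kotlarski, I. (1967). On characterizing the gamma and the normal distribution. *Pacific J. Math.*, 20.

Lehner, F. (2001). On the computation of spectra in free probability. *J. Funct. Anal.*, 183.

Mingo, J. and Speicher, R. (2017). *Free Probability and Random Matrices*. Springer.

Nica, A. and Speicher, R. (2006). *Lectures on the Combinatorics of Free Probability*. Cambridge University Press.

Reiersøl, O. (1950). Identifiability of a linear relation between variables which are subject to error. *Econometrica*, 18.

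Ryan, Ø. and Debbah, M. (2007). Free deconvolution for signal processing applications. arXiv:cs/0701025.

Schennach, S. and Hu, Y. (2013). Nonparametric identification and semiparametric estimation of classical measurement error models without side information. *J. Amer. Statist. Assoc.*, 108.

Szpojankowski, K. (2017). On the Matsumoto–Yor property in free probability. *J. Math. Anal. Appl.*, 445.

Tarrago, P. (2020). Spectral deconvolution of unitarily invariant matrix models. arXiv:2006.09356.

Voiculescu, D. (1991). Limit laws for random matrices and free products. *Invent. Math.*, 104.

Ying, L. (2025). Sparse free deconvolution under unknown noise level via eigenmatrix. arXiv:2501.04599.
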